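\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\mean}{mean}
\newcommand{\dGH}{d_{\mathrm{GH}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}

\title{Computing the Gromov--Hausdorff distance after a random perturbation of distances: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take any $n$-point metric space and add to its distances independent samples from a fixed law whose support has endpoints $w$ and $2w$. We show that the complexity of the Gromov--Hausdorff distance from the resulting space $X$ changes at $w/4$. For every fixed $\eta\in(0,1)$, with high probability over $X$, a polynomial-time algorithm finds $\dGH(X,Y)$ exactly for all finite $Y$ with $\dGH(X,Y)\le(1-\eta)w/4$, including those chosen adversarially after $X$ is drawn. If the noise can be sampled efficiently, the same guarantee up to $(1+\eta)w/4$ would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

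The algorithm is conditional gradient descent on a convex relaxation. It does not see the unperturbed space, and its analysis only needs the distances in $X$ to be independent and anti-concentrated. For uniform noise of known width, and $\dGH(X,Y)$ below a small absolute constant times $w$, we give a randomized gradient method that takes $O(\log n)$ iterations of $O(n^3)$ time.
\end{abstract}

\section*{Notation}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{rp{0.76\textwidth}}
$n,\ m$ & cardinalities of the metric spaces $X$ and $Y$\\
$\dis R$ & distortion $\max_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|$ of $R\subseteq X\times Y$; mappings are identified with their graphs\\
$\langle\m A,\m B\rangle$ & inner product $\tr(\m A^*\m B)$\\
$\|\m A\|_2,\ \|\m A\|_\op$ & entrywise 2-norm and operator norm\\
$s_h(\m A)$ & $h$-th largest singular value\\
$\m A\succeq\m B$ & $\m A-\m B$ is positive semidefinite\\
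$\chi(s)$ & $\exp(2\pi\sqrt{-1}\,s)$, applied to matrices entrywise\\
$C$ & an absolute constant that may change between occurrences\\
w.h.p. & with probability tending to 1 as the size of the space or matrix grows
\end{tabular}}

\section{Introduction}
The Gromov--Hausdorff distance quantifies how far two metric spaces are from being isometric. For finite $X$ and $Y$, it is half the least distortion of a relation
$$\{(x,f(x)):x\in X\}\cup\{(g(y),y):y\in Y\}$$
over all mapping pairs $f:X\to Y$, $g:Y\to X$ \cite{KO}. Approximating it within a factor below 3 is NP-hard \cite{AFNSW,Sch}, and approximating it within any factor decides graph isomorphism. Efficient algorithms with guarantees have mostly relied on special geometry, such as that of trees \cite{AFNSW} or of the plane \cite{Maj}.

For general spaces, Villar et al.\ \cite{VBBW} proposed a semidefinite relaxation, which bounds the distance from below. Oles \cite{Oles} built a quadratic objective from the entrywise exponentials $c^{\pm\m X}$, $c^{\pm\m Y}$ of the distance matrices, whose global minima give the exact distance for large $c$, and applied conditional gradient descent to it. That objective is non-convex, so the descent need not reach a global minimum. Its success on random inputs in \cite{Oles} raises the question that we study: does a gradient method provably compute the distance when $X$ is generic, and how different from $X$ can $Y$ be?

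We answer it in the framework of smoothed analysis \cite{ST}. Let $X$ be an arbitrary space whose distances have been perturbed independently, by noise from a fixed law with range of width $w$. We show that, w.h.p., conditional gradient descent on a convex relaxation finds an optimal mapping pair in polynomial time for \emph{every} finite $Y$ with $\dGH(X,Y)\le(1-\eta)w/4$. The width $w$ may be arbitrarily small compared to the diameter of $X$. For efficiently samplable noise, no polynomial-time algorithm reaches $(1+\eta)w/4$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The threshold has a simple meaning: a distortion of $w/2$ is what an adversary needs to erase the noise, by replacing each sample with the midpoint of its range.

For the question of whether $\dGH(X,Y)=0$, guarantees of this kind are known from the average-case \cite{BES} and smoothed \cite{GRS,AKM} analysis of graph isomorphism. In our range of positive distances, guessing the images of $O(\log n)$ points as in \cite{AFK} takes time $n^{O(\log n)}$. The closest polynomial-time results in the literature concern random graph matching. Ding and Li \cite{DL} match dense random graphs at any constant correlation, and Li \cite{Li} matches correlated Wigner matrices after an adversary alters a principal minor of order $o(n/\log^{20}n)$. In our setting the adversary alters every distance, and the random part of $X$ is hidden under an unknown worst-case metric.

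Our relaxation is a fixed level of the standard lift-and-project hierarchies \cite{SA,Las}. In the worst case these need a linear number of levels even for graph isomorphism \cite{OWWZ}, so the content of our result is that a constant level becomes exact. The proof borrows the use of 4-cycles to detect correlation \cite{CGW}, and the guessing of a constant number of vertices to lift a signal above spectral noise \cite{AKS,DL}. It also uses quantum expanders \cite{Pis}, with a moment comparison in the manner of \cite{HT}. Its central estimate, Lemma~\ref{lem:outliers}, adapts the proof of Haagerup's Cauchy--Schwarz inequality for tensors \cite{Haa} to the lower singular values, and holds for all $Y$ at once.

Section~\ref{sec:relax} constructs the relaxation and states its exactness. Section~\ref{sec:solve} derives the algorithm, together with a faster one for uniform noise that uses the exponentials of \cite{Oles} with $c$ on the unit circle. Section~\ref{sec:threshold} establishes the threshold. The longer proofs are in the appendix.

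\section{Convexifying the Gromov--Hausdorff distance}
\label{sec:relax}

\subsection{Spread metric spaces}
Let $r>0$ and $\varepsilon\in(0,1)$. We call a random $n$-point space $X$ \emph{$(r,\varepsilon)$-spread} if its $\binom n2$ distances are independent and
$$\Prob\big[\,|d_X(x,x')-b|\ge(1+\varepsilon)r\,\big]\ge\varepsilon\qquad\text{for all }x\ne x'\text{ and }b\in\R.$$
Different distances may have different laws. Statements about $\dGH(X,Y)$ refer to the realizations in which $d_X$ is a metric. Throughout, $\varepsilon$ is fixed as $n\to\infty$, and all probability estimates are uniform in $r$ and in the laws.

Put $\rho=\varepsilon^2/9$, and fix disjoint sets $V,V'\subset X$ of size $\lfloor n/2\rfloor$. A spread space is rigid at scale $2r$ in the following two senses.

\begin{lemma}\label{lem:rigid}
Let $X$ be $(r,\varepsilon)$-spread and let $D$ be fixed. The following hold w.h.p.
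\begin{enumerate}
\item[(i)] For all distinct $x,y\in X$, each of $V$ and $V'$ contains at least $\rho n/3$ points of
$$S(x,y)=\{z\in X\setminus\{x,y\}:|d_X(x,z)-d_X(y,z)|>2r\}.$$
\item[(ii)] Let $L$ be any set of ordered pairs of distinct points of $X$ in which each point occurs at most $D$ times. Let $\m G\in[0,1]^{L\times L}$ be symmetric with $\m G\succeq-\m I$, and suppose that $G_{(x,y),(x',y')}=0$ whenever $|d_X(x,x')-d_X(y,y')|>2r$. Then the entries of $\m G$ sum to $O(n^{5/3})$.
\end{enumerate}
\end{lemma}

By (i) and the triangle inequality, w.h.p.\ all distances between distinct points of $X$ exceed $2r$.

\subsection{Reducing to bijections}
Optimal mappings need not be bijective \cite{Oles}, and here $Y$ may be much larger than $X$. In our range, however, their fibers can be read off from $Y$.

Suppose that the distances between distinct points of $X$ exceed $2r$ and that $\dGH(X,Y)\le r/2$. The relation of an optimal mapping pair has distortion at most $r$, so it relates each $y$ to exactly one $x$. It is thus given by a surjection $g^*:Y\to X$. The fibers of $g^*$ have diameter at most $r$ and lie more than $r$ apart. They are therefore the $n$ clusters left after deleting the $n-1$ longest edges of a minimum spanning tree of $Y$, which takes $O(m^2)$ time.

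Let $Y_0$ contain one point of each cluster. Every bijection $f:X\to Y_0$ extends to a mapping pair in which $g$ sends the cluster of $f(x)$ to $x$. The bijection
$$f^*=\big(g^*|_{Y_0}\big)^{-1}$$
has $\dis f^*\le r$ and extends to an optimal mapping pair. It remains to find $f^*$.

\subsection{Lifting the domain}
Fix an integer $k\ge2$ and $\delta\ge0$. Call $\tau\subseteq X\times Y_0$ \emph{admissible} if it is a partial injection with $\dis\tau\le\delta$; the empty set is admissible. Let $\mathcal P_\delta$ be the polytope of non-negative vectors $p=(p(\tau))_{|\tau|\le k}$ such that $p(\emptyset)=1$, $p$ vanishes on inadmissible sets, and
$$\sum_{y'\in Y_0}p\big(\tau\cup\{(x,y')\}\big)=p(\tau)=\sum_{x'\in X}p\big(\tau\cup\{(x',y)\}\big)\qquad(|\tau|<k,\ x\in X,\ y\in Y_0).$$
For every set of at most $k$ points of $X$, such a $p$ gives a probability distribution on the admissible injections of that set into $Y_0$. These \emph{local distributions} agree under restriction. We abbreviate $p(\{(x,y)\})$ to $p(x,y)$.

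For $|\tau|\le k-2$, let $\m P^\tau$ be the matrix with entries $p(\tau\cup\{e,e'\})$, indexed by $e,e'\in X\times Y_0$. Our relaxation is
\begin{equation}\label{eq:relax}
\min_{p\in\mathcal P_\delta}\varphi(p),\qquad\varphi(p)=\sum_{|\tau|\le k-2}\ \min_{\m M\succeq0}\|\m P^\tau-\m M\|_2^2.\tag{$\star$}
\end{equation}
The squared distance to a closed convex set is convex and has a 2-Lipschitz gradient, so \eqref{eq:relax} is a smooth convex problem. A bijection $f$ with $\dis f\le\delta$ gives a zero of $\varphi$, namely the indicator of $\tau\subseteq f$.

\subsection{Exactness}
Let $\m A_1,\dots,\m A_t$ be complex $N\times N$ matrices with entries of modulus at most 1. The operator $\Phi\m Z=\frac1t\sum_a\m A_a\m Z\m A_a^*$ has entries
$$\Phi_{(i,i'),(j,j')}=\frac1t\sum_aA_a(i,j)\overline{A_a(i',j')}.$$
Let $\Phi_0$ keep the entries with both $i=i'$ and $j=j'$, and be zero elsewhere. We call the family \emph{expanding} if
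$$\max_a\|\m A_a\|_\op\le C_0\sqrt N\qquad\text{and}\qquad\|\Phi-\Phi_0\|_\op\le C_0N/\sqrt t,$$
where $C_0\ge1$ is an absolute constant large enough for the next lemma to hold.

\begin{lemma}\label{lem:expand}
For fixed $t$, each of the following families is expanding w.h.p., uniformly in the laws involved:
\begin{enumerate}
\item[(a)] $A_a(i,j)=u_a(i)\,z_{ij}\,v_a(j)$, where all $u_a(i)$, $z_{ij}$, $v_a(j)$ are independent, centered, and of modulus at most 1;
\item[(b)] $A_a(i,j)=z_{ij}^a$, where the $z_{ij}$ are independent and uniform on the unit circle.
\end{enumerate}
\end{lemma}

An expanding family can be correlated with any other bounded family in only a bounded number of directions. This statement is deterministic, which is what allows $Y$ to depend on $X$.

\begin{lemma}\label{lem:outliers}
For every $\kappa\in(0,1)$ there are $K\ge1$ and positive integers $t,h$, all at most $(2/\kappa)^{O(1)}$, with the following property. Let $\m A_1,\dots,\m A_t$ be an expanding family of order $N$. Let $\m B_1,\dots,\m B_t$ be any $n\times n$ matrices with entries of modulus at most 1, where $n\le3N$. Obtain $\hat{\m B}_a$ from $\m B_a$ by setting its singular values above $K\sqrt N$ to zero, and define operators on $N\times n$ matrices by
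$$\Psi\m Z=\frac1t\sum_a\m A_a\m Z\m B_a^*,\qquad\hat\Psi\m Z=\frac1t\sum_a\m A_a\m Z\hat{\m B}_a^*.$$
Then
\begin{enumerate}
\item[(i)] $\|\hat\Psi\|_\op\le C_0KN$ and $s_{h+1}(\hat\Psi)\le\kappa N$;
\item[(ii)] $\big|\E\langle\m F,(\Psi-\hat\Psi)\m F'\rangle\big|\le\kappa N^2$ for any jointly distributed $N\times n$ matrices $\m F,\m F'$ with $\E\,\m F^*\m F\preceq2\m I$ and $\E\,\m F'^*\m F'\preceq2\m I$.
\end{enumerate}
\end{lemma}

The lemmas combine as follows. Suppose that a near-zero $p$ of $\varphi$ gives noticeable weight to a wrong assignment, and condition on that assignment. By Lemma~\ref{lem:rigid}(i), a constant fraction of the points can no longer go to their correct images. Any admissible mapping still correlates the distances in $Y$ with the noise in $X$. By Lemmas~\ref{lem:expand} and~\ref{lem:outliers}, after a few more conditionings this forces $p$ to put a constant fraction of its weight on $O(n)$ wrong assignments. Lemma~\ref{lem:rigid}(ii) rules that out. The outcome is our main structural result.

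\begin{theorem}\label{thm:exact}
For every $\varepsilon\in(0,1)$ there is $k\le(2/\varepsilon)^{O(1)}$ such that an $(r,\varepsilon)$-spread space $X$ has the following property w.h.p. For every finite $Y$ with $\dGH(X,Y)\le r/2$, every $\delta\le r$, and every $p\in\mathcal P_\delta$ with $\varphi(p)\le n^{-2k-4}$,
$$p\big(x,f^*(x)\big)>\tfrac12\qquad\text{for all }x\in X.$$
In particular, $f^*$ is the only bijection $X\to Y_0$ of distortion at most $r$.
\end{theorem}

\section{Finding the optimal mapping pair}
\label{sec:solve}
Running times count arithmetic operations and comparisons. Spectral decompositions are counted as taking cubic time and evaluations of $\chi$ as taking constant time. Both are needed only to inverse polynomial accuracy.

\subsection{Descent on the convex relaxation}
The dimension and diameter of $\mathcal P_\delta$, its number of constraints, and the Lipschitz constant of $\nabla\varphi$ are all $n^{O(k)}$. On a convex function with $\Lambda$-Lipschitz gradient over a domain of diameter $\Delta$, conditional gradient descent has error at most $2\Lambda\Delta^2/(T+2)$ after $T$ iterations \cite{Jag}. Hence $n^{O(k)}$ iterations solve \eqref{eq:relax} to within $n^{-2k-4}$. Each iteration computes the negative parts of the matrices $\m P^\tau$ and solves one linear program.

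The algorithm first clusters $Y$ and selects $Y_0$. It then lets $\delta$ range over the at most $n^4$ values $|d_X(x,x')-d_Y(y,y')|$ with $x,x'\in X$ and $y,y'\in Y_0$. Whenever $\mathcal P_\delta\ne\emptyset$, it runs the descent and maps each $x$ to a maximizer of $p(x,\cdot)$. Among the bijections so obtained, it extends one of least distortion to a mapping pair. If $m<n$ or no bijection is obtained, it returns an arbitrary mapping pair.

At $\delta=\dis f^*$ the minimum in \eqref{eq:relax} is zero. By Theorem~\ref{thm:exact} this run yields $f^*$, and every other bijection has larger distortion. We have proved the following.

\begin{theorem}\label{thm:algorithm}
For every $\varepsilon\in(0,1)$, the above deterministic algorithm with $k=k(\varepsilon)$ runs in time $n^{O(k)}+O(m^2)$. If $X$ is $(r,\varepsilon)$-spread, then w.h.p.\ it returns an optimal mapping pair, and thus $\dGH(X,Y)$, for all finite $Y$ with $\dGH(X,Y)\le r/2$ simultaneously.
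\end{theorem}

The algorithm is given neither $r$ nor the laws of the distances.

\subsection{Cubic-time iterations with $c$ on the unit circle}
The objective of \cite{Oles} contains the form $\langle\m F,c^{\m X}\m Fc^{-\m Y}\rangle$, whose gradient costs only matrix multiplications. For uniform noise we can keep this cost by taking $c$ complex.

Suppose that each distance in $X$ is uniform on some interval of known length $w$. Let $\m X$ be the $V\times V'$ block of the distance matrix of $X$, and let $\m Y$ be the distance matrix of $Y_0$. Interpreting $c_a^s$ as $\chi(as/w)$, put
$$\Psi\m Z=\frac1t\sum_{a=1}^tc_a^{\m X}\,\m Z\,c_a^{-\m Y}.$$
Wherever the intervals lie, the matrices $c_a^{\m X}$ form family (b) of Lemma~\ref{lem:expand}. Form $\hat\Psi$ as in Lemma~\ref{lem:outliers}, and apply block power iteration to $\hat\Psi\hat\Psi^*$ with a constant number of matrices $\m Z_l$. This is conditional gradient ascent, with full steps, on $\sum_l\|\hat\Psi^*\m Z_l\|_2^2$ over the convex hull of orthonormal frames \cite{JNRS}. After $O(\log n)$ iterations, the large entries of the $\m Z_l$ give a list of $O(n)$ assignments from which $f^*$ can be extracted.

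\begin{theorem}\label{thm:fast}
There is an absolute constant $c_0>0$ and a randomized algorithm with running time $O(n^3\log n+m^2)$ such that the following holds. Let the distances in $X$ be independent, each uniform on an interval of length $w$, and let $w$ be given. Then w.h.p.\ over $X$, for every finite $Y$ with $\dGH(X,Y)\le c_0w$, the algorithm returns an optimal mapping pair with probability at least $0.99$.
\end{theorem}

\section{Perturbed metric spaces}
\label{sec:threshold}

\subsection{The threshold}
Fix a probability law $\mu$ on $[1,2]$ whose support contains both endpoints. Given a pseudometric $d_0$ on $n$ points and $w>0$, define its \emph{$w$-perturbation} $X$ by
$$d_X(x,x')=d_0(x,x')+w\,\xi_{xx'}\qquad(x\ne x'),$$
with the $\xi_{xx'}=\xi_{x'x}$ drawn independently from $\mu$. The result is always a metric. Every bounded non-constant noise has this form after a shift, whose purpose is to preserve the triangle inequality.

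\begin{theorem}\label{thm:threshold}
Fix $\mu$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a polynomial-time algorithm such that, for all $d_0$ and $w$, w.h.p.\ over the $w$-perturbation $X$, it computes $\dGH(X,Y)$ for every finite $Y$ with $\dGH(X,Y)\le(1-\eta)w/4$.
\item[(ii)] Assume that $\mu$ can be sampled digit by digit in polynomial time. Suppose that a polynomial-time Turing machine with access to the digits of its input has the following property: for all $d_0$ and $w$, with probability at least $3/4$ over $X$, it estimates $\dGH(X,Y)$ with error below $\eta w/32$ for every $Y$ with $\dGH(X,Y)\le(1+\eta)w/4$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{enumerate}
\end{theorem}

When the inputs are rational and $\mu$ has finitely many rational atoms, both parts concern ordinary Turing machines.

\subsection{Other consequences and limitations}
For unbounded noise, Theorem~\ref{thm:algorithm} reaches any constant multiple of the noise level. For instance, independent Gaussian distances with arbitrary means and standard deviation $\sigma$ are $(2M\sigma,\varepsilon)$-spread for some $\varepsilon=\varepsilon(M)>0$. Provided they form a metric, the guarantee covers all $Y$ with $\dGH(X,Y)\le M\sigma$, for any fixed $M$.

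When the noise is comparable to the diameter, we also get a guarantee with no condition on $Y$. Every mapping pair has distortion at most
$$\max\{\diam X,\diam Y\}\le\diam X+2\dGH(X,Y).$$
If $\dGH(X,Y)>r/2$, this is within a factor $1+\diam X/r$ of optimal. Taking $d_0=0$, $w=1$ and $r$ close to $1/2$ gives the following.

\begin{corollary}[to Theorem~\ref{thm:threshold}]
Let the distances in $X$ be independent and uniform on $[1,2]$, and fix $\eta>0$. W.h.p., a polynomial-time algorithm approximates $\dGH(X,Y)$ within a factor $5+\eta$ for every finite metric space $Y$.
\end{corollary}

Our proofs give a large $k$ and a small $c_0$, and we make no claim about practical performance. They also rely on the independence of the distances, so they do not cover point clouds whose coordinates are perturbed.

\begin{appendices}
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For a distance $\xi$ in $X$, put
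$$b_-=\min\{b:\Prob[\xi\le b]\ge\varepsilon/3\},\qquad b_+=\max\{b:\Prob[\xi\ge b]\ge\varepsilon/3\}.$$
The interval $[b_-,b_+]$ has probability at least $1-2\varepsilon/3$, so the spread condition at its midpoint gives $b_+-b_->2r$. If $\xi'$ is another distance, with quantiles $b'_\pm$, then one of $b_+-b'_-$ and $b'_+-b_-$ exceeds $2r$. By independence,
\begin{equation}\label{eq:two}
\Prob\big[\,|\xi-\xi'|>2r\,\big]\ge\rho.
\end{equation}
For fixed $x,y$ the events $z\in S(x,y)$ are independent. Hoeffding's inequality and a union bound prove (i).

For (ii), fix $L$ and define a symmetric $L\times L$ matrix $\m Q$. If $e=(x,y)$ and $e'=(x',y')$ share a point, let $Q_{ee'}=0$. Otherwise let $Q_{ee'}$ be the indicator of $|d_X(x,x')-d_X(y,y')|\le2r$ minus its expectation.

Fix a unit vector $\m v\in\R^L$ and put $\alpha_x=\sum_{e\ni x}|v_e|$, so that $\sum_x\alpha_x^2\le2D$. Changing $d_X(x,x')$ changes $\m v^T\m Q\m v$ by at most $2\alpha_x\alpha_{x'}$, and the squares of these bounds sum to at most $8D^2$. McDiarmid's inequality gives
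$$\Prob\big[\,|\m v^T\m Q\m v|\ge n^{2/3}/2\,\big]\le2\exp\big(-n^{4/3}/(16D^2)\big).$$
There are $\exp(O(n\log n))$ choices of $L$ and of $\m v$ in a $\frac14$-net of the unit sphere. Hence, w.h.p., $\|\m Q\|_\op\le n^{2/3}$ for all $L$.

Now let $\m G$ be as in the statement, with entries summing to $\Sigma$. Only $O(n)$ pairs $e,e'\in L$ share a point. For the others, $G_{ee'}>0$ implies $Q_{ee'}\ge\rho$ by \eqref{eq:two}. Since $\m Q$ has zero diagonal,
$$\rho\big(\Sigma-O(n)\big)\le\langle\m Q,\m G\rangle=\langle\m Q,\m G+\m I\rangle\le n^{2/3}\tr(\m G+\m I)=O(n^{5/3}).\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Let $q=\lceil\log N\rceil$. We use the following bound of Bandeira and van Handel. Suppose that $\m H$ has at most $N$ rows and columns, that its entries are independent, centered and bounded by $D$, and that their variances sum to at most $v^2$ in each row and column. Then
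\begin{equation}\label{eq:bvh}
\big(\E\|\m H\|_\op^{2q}\big)^{1/2q}\le C\big(v+D\sqrt{\log N}\big).
\end{equation}
This is the integrated form of \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilations of the real and imaginary parts. By Markov's inequality, $\max_a\|\m A_a\|_\op\le C\sqrt N$ except with probability $N^{-2}$. In case (a) we use here that $\|\m A_a\|_\op\le\|(z_{ij})\|_\op$.

The matrix $\Phi-\Phi_0$ consists of three blocks, which we bound in turn.

\medskip\noindent\emph{The block $i\ne i'$, $j\ne j'$.} For $I,J\subseteq\{1,\dots,N\}$, the submatrix of $\Phi$ with rows $I\times I^c$ and columns $J\times J^c$ is $\m T_{IJ}/t$, where
$$\m T_{IJ}=\sum_a\m A_a[I,J]\otimes\m D_a,\qquad\m D_a=\overline{\m A_a[I^c,J^c]}.$$
The block equals 16 times the average of these submatrices, padded with zeros, over all $I,J$. The two families of tensor factors are independent. Condition on the $\m D_a$, and assume that their norms are at most $b=C\sqrt N$.

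In case (a), $\m T_{IJ}$ is linear in each of the three families $u$, $z$, $v$. Symmetrizing them one after another multiplies each variable by an independent random sign, at a total cost of a factor 8 in $(\E\|\m T_{IJ}\|_\op^{2q})^{1/2q}$. After conditioning on the original variables, the first tensor factor has entries $\alpha_a(i,j)M_a(i,j)$. Here the $\alpha_a(i,j)$ are constants of modulus at most 1, and
$$M_a(i,j)=\sigma_a(i)\,\sigma_{ij}\,\sigma'_a(j)$$
is a product of random signs. In case (b) the entries already have this form, with $\alpha_a(i,j)=1$ and $M_a(i,j)=z_{ij}^a$.

In both cases, every product of the $M_a(i,j)$ and their conjugates has non-negative expectation. Write $\m T$ for the resulting sum of tensors and $\m H=\sum_a\m M_a$. Expand $\tr(\m T\m T^*)^q$, and bound each product of the $\alpha$'s by 1 and each trace of a product of the $\m D_a$ and $\m D_a^*$ by $Nb^{2q}$. This gives
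$$\E\|\m T\|_\op^{2q}\le\E\tr(\m T\m T^*)^q\le Nb^{2q}\,\E\tr(\m H\m H^*)^q\le N^2b^{2q}\,\E\|\m H\|_\op^{2q}.$$

We claim that $(\E\|\m H\|_\op^{2q})^{1/2q}\le C\sqrt{tN}$ for large $N$. In case (b), the entries of $\m H$ are independent, centered, bounded by $t$ and of variance $t$, so \eqref{eq:bvh} applies. In case (a), condition on the sign matrices $\m S=(\sigma_a(i))$ and $\m S'=(\sigma'_a(j))$. Then \eqref{eq:bvh} applies with $D=t$ and $v=\sqrt t\max\{\|\m S\|_\op,\|\m S'\|_\op\}$. Applying \eqref{eq:bvh} again to $\m S$ and $\m S'$ proves the claim.

By Markov's inequality, each $\m T_{IJ}$ has norm at most $CN\sqrt t$ except with probability $2N^{-2}$. Thus, w.h.p., this fails for at most a fraction $N^{-3/2}$ of the pairs $I,J$. Since always $\|\m T_{IJ}/t\|_\op\le N^2$, the block has norm at most $CN/\sqrt t+16\sqrt N$.

\medskip\noindent\emph{The block $i=i'$, $j\ne j'$.} Call it $\m R$, with rows $i$ and columns $e=(j,j')$. We have
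$$(\m R\m R^*)_{ii}\le\frac1{t^2}\sum_{a,a'}\Big|\sum_jA_a(i,j)\overline{A_{a'}(i,j)}\Big|^2.$$
For $a\ne a'$ the inner sum has independent centered terms, after conditioning on $u$ and $z$ in case (a). By Hoeffding's inequality, w.h.p.\ all these sums have modulus at most $N^{2/3}$. So the diagonal entries of $\m R\m R^*$ are at most $N^2/t+N^{4/3}$.

Let $\m\Gamma$ be the off-diagonal part of $\m R\m R^*$. Then
$$\E\tr\m\Gamma^4=\sum_{i_1,\dots,i_4}\ \sum_{e_1,\dots,e_4}\E\prod_{l=1}^4R_{i_l,e_l}\overline{R_{i_{l+1},e_l}},$$
where $i_5=i_1$ and $i_l\ne i_{l+1}$. In case (a), condition on $u$ and $v$. In both cases $R_{i,(j,j')}$ is then a function of $z_{ij}$ and $z_{ij'}$ that is bounded by 1 and centered in each variable separately.

If the four rows are distinct, a term vanishes unless $e_1,\dots,e_4$ coincide as unordered pairs, which leaves $O(N^6)$ terms. There are $O(N^3)$ other choices of rows. For these, a term vanishes if some index lies in exactly one $e_l$, which leaves $O(N^4)$ choices of the $e_l$. Hence $\E\tr\m\Gamma^4=O(N^7)$, and $\|\m\Gamma\|_\op=o(N^2)$ w.h.p. It follows that $\|\m R\|_\op\le2N/\sqrt t$ w.h.p.

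\medskip\noindent\emph{The block $i\ne i'$, $j=j'$.} Apply the preceding argument to the transposes of the $\m A_a$, which form a family of the same kind.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outliers}]
Let $K=18C_0/\kappa$ and $b=K\sqrt N$. The singular values removed from $\m B_a$ sum to at most $\|\m B_a\|_2^2/b\le9N^2/b$. For unit vectors $\m u,\m v$,
$$\big|\E\langle\m F,\m A_a\m F'(\m u\m v^*)^*\rangle\big|=\big|\E\,(\m F\m u)^*\m A_a(\m F'\m v)\big|\le2C_0\sqrt N.$$
The product of these two bounds is $\kappa N^2$, which proves (ii). The bound on $\|\hat\Psi\|_\op$ is immediate.

It remains to show that $s_h(\hat\Psi)\le\kappa N$, where we may assume $h\le Nn$. Take orthonormal systems $\m Z_1,\dots,\m Z_h$ and $\m Z'_1,\dots,\m Z'_h$ with $\hat\Psi\m Z_l=s_l\m Z'_l$, where $s_l=s_l(\hat\Psi)$. Stack them vertically into $hN\times n$ matrices $\m Z$ and $\m Z'$, and let $\tilde{\m A}_a=\m I_h\otimes\m A_a$.

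From a singular value decomposition $\m Z=\m U\m\Sigma\m V^*$, set $\m P=\m U\m\Sigma^{1/2}$, $\m Q=\m V\m\Sigma^{1/2}$ and $\m R=\m P\m P^*$. Then
$$\m Z=\m P\m Q^*,\qquad\m R^2=\m Z\m Z^*,\qquad\|\m R\|_2=\|\m Q\m Q^*\|_2=\sqrt h,\qquad\operatorname{rank}\m R\le n.$$
Define $\m P',\m Q',\m R'$ from $\m Z'$ in the same way. By Cauchy--Schwarz,
$$hs_h\le\frac1t\sum_a\tr\big(\m Z'^*\tilde{\m A}_a\m Z\hat{\m B}_a^*\big)\le\frac1t\sum_a\|\m P'^*\tilde{\m A}_a\m P\|_2\,\|\m Q'^*\hat{\m B}_a\m Q\|_2.$$
The square of the last factor is $\langle\m Q'\m Q'^*,\hat{\m B}_a\m Q\m Q^*\hat{\m B}_a^*\rangle\le b^2h$. Writing $\m R_{ll'}$ for the $N\times N$ blocks of $\m R$, we obtain
\begin{equation}\label{eq:cs}
hs_h^2\le\frac{b^2}t\sum_a\big\langle\m R',\tilde{\m A}_a\m R\tilde{\m A}_a^*\big\rangle=b^2\sum_{l,l'}\langle\m R'_{ll'},\Phi\m R_{ll'}\rangle.
\end{equation}
The part $\Phi-\Phi_0$ contributes at most $hC_0N/\sqrt t$ to the last sum.

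For the part $\Phi_0$, let $\m\Theta_j$ be the $h\times h$ matrix $(\m R_{ll'}(j,j))_{l,l'}$. It is a principal submatrix of $\m R$, so it is positive semidefinite. Put $\m\Theta=\sum_j\m\Theta_j$, and define $\m\Theta'_i$ and $\m\Theta'$ likewise. The entries of $\Phi_0$ lie in $[0,1]$, so its contribution is
$$\sum_{i,j}\Phi_{(i,i),(j,j)}\langle\m\Theta'_i,\m\Theta_j\rangle\le\langle\m\Theta',\m\Theta\rangle\le\|\m\Theta'\|_2\|\m\Theta\|_2.$$
The rank bound gives $\tr\m\Theta=\tr\m R\le\sqrt{nh}$. For a unit vector $\m u\in\mathbb C^h$ and $\m E=\m u\otimes\m I_N$, orthonormality of the $\m Z_l$ gives
$$\m u^*\m\Theta\m u=\langle\m E,\m R\m E\rangle\le\sqrt N\,\|\m R\m E\|_2=\sqrt N\,\|\m Z^*\m E\|_2=\sqrt N\,\Big\|\sum_lu_l\m Z_l^*\Big\|_2=\sqrt N.$$
Therefore $\|\m\Theta\|_2^2\le\|\m\Theta\|_\op\tr\m\Theta\le\sqrt{Nnh}$, and the same holds for $\m\Theta'$. Substituting into \eqref{eq:cs},
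$$s_h^2\le K^2N^2\Big(C_0/\sqrt t+\sqrt{3/h}\Big).$$
This is at most $\kappa^2N^2$ for $t=\lceil4C_0^2K^4/\kappa^4\rceil$ and $h=\lceil12K^4/\kappa^4\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Set
$$\gamma=\varepsilon^2/6,\qquad q=\lceil4/\gamma^4\rceil,\qquad\kappa=\gamma^4\rho^2/64.$$
Take $K,t,h$ from Lemma~\ref{lem:outliers}, and let
$$\beta=\frac\kappa{C_0Kh},\qquad k=2\max\{q,t+1\}+1,\qquad N=\lfloor n/2\rfloor-t.$$
We assume that $n$ is large, so that in particular $n\le3N$.

\medskip\noindent\emph{Step 1: the event on $X$.} The trapezoid
$$\psi(s)=\varepsilon^{-1}\big[(1+\varepsilon-|s|/r)_+-(1-|s|/r)_+\big]$$
takes values in $[0,1]$, equals 1 for $|s|\le r$, and vanishes for $|s|\ge(1+\varepsilon)r$. A triangle function $(1-|s|/b)_+$ is the Fourier transform of a probability measure. Hence $\psi(s)=\int\chi(\omega s)\,d\lambda(\omega)$ for a signed measure $\lambda$ of total variation at most $3/\varepsilon$. Let $\theta$ be $|\lambda|$ normalized to a probability measure. For $i\in V$ and $j\in V'$, put
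$$z_{ij}=z_{ij}(\omega)=\tfrac12\big(\chi(\omega d_X(i,j))-\E\,\chi(\omega d_X(i,j))\big).$$

A \emph{choice} consists of a frequency $\omega$ and distinct \emph{seeds} $i_1,\dots,i_t\in V$ and $j_1,\dots,j_t\in V'$. It defines the $N\times N$ matrices
$$A_a(i,j)=\overline{z_{ij_a}}\;z_{ij}\;\overline{z_{i_aj}},$$
indexed by the non-seeds $i\in V$ and $j\in V'$. For each choice, this is family (a) of Lemma~\ref{lem:expand}. Weight the choices by $\theta$ times the uniform measure on seeds. By Fubini's theorem and Markov's inequality, w.h.p.\ the non-expanding choices have measure $o(1)$.

Fix an $X$ for which this holds, along with Lemma~\ref{lem:rigid} for $D=\lceil4/\beta^2\rceil$. These conditions do not involve $Y$.

\medskip\noindent\emph{Step 2: conditioning on a wrong assignment.} Let $Y,\delta,p$ be as in the theorem. Identify $Y_0$ with $X$ through $f^*$, so that $|d_X-d_Y|\le r$ on $X\times X$. Any two elements $(x,y),(x',y')$ of an admissible set then satisfy
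\begin{equation}\label{eq:adm}
|d_X(x,x')-d_X(y,y')|\le2r.
\end{equation}
It suffices to show that $p(x_0,y_0)<1/(2n)$ whenever $x_0\ne y_0$. Suppose that this fails for some $x_0\ne y_0$, and let $S=S(x_0,y_0)$. By \eqref{eq:adm}, no admissible set contains both $(x_0,y_0)$ and $(x,x)$ with $x\in S$.

Dividing $p(\tau\cup\{(x_0,y_0)\})$ by $p(x_0,y_0)$ gives consistent local distributions on sets of at most $k-1$ points. We write $f$ for a local mapping drawn from them, and $\tilde\E$ for the corresponding expectation.

\medskip\noindent\emph{Step 3: correlation with the noise.} For $i\in V$ and $j\in V'$ in the domain of $f$, let
$$W_{ij}=z_{ij}\,\chi\big(-\omega d_Y(f(i),f(j))\big).$$
For every real $b$ we have
$$\psi(d_X(i,j)-b)-\E\,\psi(d_X(i,j)-b)=2\int z_{ij}\,\chi(-\omega b)\,d\lambda(\omega),$$
and the subtracted term is at most $1-\varepsilon$ by the spread condition. Evaluate this identity at $b=d_Y(f(i),f(j))$. The first term is then 1 by admissibility, so $2\int W_{ij}\,d\lambda\ge\varepsilon$.

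Draw $q$ distinct points uniformly from each of $S\cap V$ and $S\cap V'$, and draw $f$ on these $2q$ points. The resulting $q\times q$ matrix $\m W$ always satisfies $\int|\mean\m W|\,d\theta\ge\gamma$, where $\mean$ is the average entry. Also,
$$\frac1{q^4}\sum_{i,i',j,j'}W_{ij}\overline{W_{ij'}}\,\overline{W_{i'j}}W_{i'j'}=\frac{\|\m W\m W^*\|_2^2}{q^4}\ge\frac{\|\m W\|_\op^4}{q^4}\ge|\mean\m W|^4.$$
By Jensen's inequality, the $\theta$-integral of the left side is at least $\gamma^4$. The terms with $i=i'$ or $j=j'$ contribute at most $2/q\le\gamma^4/2$. Taking expectations, the average of
$$\int\re\tilde\E\big[W_{ij}\overline{W_{ij'}}\,\overline{W_{i'j}}W_{i'j'}\big]\,d\theta$$
over distinct $i,i'\in S\cap V$ and distinct $j,j'\in S\cap V'$ is at least $\gamma^4/2$.

\medskip\noindent\emph{Step 4: fixing the seeds.} Draw a choice conditioned on all seeds lying in $S$. Let $I$ and $J$ be the sets of non-seeds in $S\cap V$ and $S\cap V'$, and consider
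$$\Gamma=\frac1{t|I||J|}\sum_{a=1}^t\ \sum_{i\in I,\,j\in J}\re\tilde\E\big[W_{ij}\overline{W_{ij_a}}\,\overline{W_{i_aj}}W_{i_aj_a}\big].$$
We have $|\Gamma|\le1$, and by Step 3 its mean is at least $\gamma^4/2$. By Lemma~\ref{lem:rigid}(i), the choices with seeds in $S$ have measure at least $(\rho/2)^{2t}$, so only a fraction $o(1)$ of them are non-expanding. Fix an expanding choice with $\Gamma\ge\gamma^4/3$.

Next, condition on the images of the seeds. Together with $(x_0,y_0)$, these assignments form a set $\tau$ of size $2t+1\le k-2$. The sets with $p(\tau)<n^{-k}$ have total conditional probability at most $2n^{2t+1-k}=o(1)$. We can therefore fix $\tau$ with $p(\tau)\ge n^{-k}$ for which the conditional value of $\Gamma$ is at least $\gamma^4/4$. Since $\varphi(p)\le n^{-2k-4}$,
$$\m G:=\m P^\tau/p(\tau)\succeq-n^{-2}\m I.$$

Given $\tau$, the values $f(i_a)$, $f(j_a)$ and $W_{i_aj_a}$ are constants. The product inside $\Gamma$ equals $A_a(i,j)\overline{B_a(f(i),f(j))}$, where
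$$B_a(y,y')=\overline{W_{i_aj_a}}\;\chi\Big(\omega\big[d_Y(y,y')-d_Y(y,f(j_a))-d_Y(f(i_a),y')\big]\Big).$$
Let $\Psi$ and $\hat\Psi$ be the operators of Lemma~\ref{lem:outliers} for these $\m A_a$ and $\m B_a$.

\medskip\noindent\emph{Step 5: concentration on few assignments.} Take a centered real Gaussian matrix indexed by $X\times Y_0$ with covariance $\m G+n^{-2}\m I$. Let $\m F$ and $\m F'$ consist of its rows in $I$ and in $J$, padded with zero rows for the remaining non-seeds of $V$ and $V'$. Their matrix of cross-moments is the block $\m M$ of $\m G$ with rows $I\times Y_0$ and columns $J\times Y_0$. Since $|I|,|J|\ge\rho N/2$, Step 4 gives
$$\re\E\langle\m F,\Psi\m F'\rangle\ge\tfrac14\gamma^4|I||J|\ge4\kappa N^2.$$

By the definition of $\mathcal P_\delta$, we have $G_{(i,y),(i,y')}=0$ for $y\ne y'$, and the diagonal entries $G_{(x,y),(x,y)}$ form a doubly stochastic matrix in $x$ and $y$. It follows that $\E\,\m F^T\m F\preceq2\m I$ and $\E\|\m F\|_2^2\le2N$, and likewise for $\m F'$. By Lemma~\ref{lem:outliers}(ii),
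$$\big|\E\langle\m F,\hat\Psi\m F'\rangle\big|\ge3\kappa N^2.$$
Now expand $\hat\Psi$ in its singular value decomposition and use Lemma~\ref{lem:outliers}(i). The terms after the first $h$ together contribute at most $\kappa N\cdot2N$. Each of the first $h$ contributes at most $C_0KN\|\m M\|_\op$. Consequently
$$\|\m M\|_2\ge\|\m M\|_\op\ge\beta N.$$
The entries of $\m M$ lie in $[0,1]$ and sum to at most $N^2$. Those below $\beta^2/2$ thus contribute at most $\beta^2N^2/2$ to $\|\m M\|_2^2$, and the others sum to at least $\beta^2N^2/2$.

\medskip\noindent\emph{Step 6: the contradiction.} Let
$$L=\{e\in S\times Y_0:G_{ee}\ge\beta^2/2\}.$$
Since $G_{ee'}\le\min\{G_{ee},G_{e'e'}\}$, the entries of $\m G$ on $L\times L$ sum to at least $\beta^2N^2/2$. By Step 2, every pair in $L$ consists of two distinct points. By double stochasticity, each point occurs at most $4/\beta^2$ times in $L$. In view of \eqref{eq:adm}, Lemma~\ref{lem:rigid}(ii) applies and bounds the same sum by $O(n^{5/3})$. This is a contradiction for large $n$.

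The last claim of the theorem follows by taking $\delta=r$ and letting $p$ be the indicator vector of a bijection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The space $X$ is $(r,\frac12)$-spread for $r=w/6$. Let $N=\lfloor n/2\rfloor$, $\zeta=1/200$ and $\kappa=\zeta/10$. Take $K,t,h$ from Lemma~\ref{lem:outliers}, and set $c_0=1/(12t)$. W.h.p., the family $\m A_a=\chi(a\m X/w)$ is expanding, and each $S(x,y)$ has at least $n/108>3\zeta N$ points in $V$. Fix such an $X$.

Cluster $Y$, and let $\m B_a=\chi(a\m Y/w)$. For the analysis, identify $Y_0$ with $X$ through $f^*$, so that $|d_X-d_Y|\le w/(6t)\le r$. Call a pair $(x,y)$ \emph{correct} if $x=y$, and \emph{wrong} otherwise.

\medskip\noindent\emph{The iteration.} We use \cite[Theorem 1.2]{HMT}. Let $\m M$ be a real $d\times d$ matrix and $2\le\ell\le d/2$. Let $\Pi$ be the orthogonal projection onto the range of $(\m M\m M^T)^T{}^{\!}$ raised to the power $q$ and applied to $\m M\m\Omega$, that is, of $(\m M\m M^T)^q\m M\m\Omega$, where $\m\Omega$ is a standard Gaussian $d\times2\ell$ matrix. Then
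$$\E\|(\m I-\Pi)\m M\|_\op\le\Big(1+4\sqrt{2d/(\ell-1)}\Big)^{1/(2q+1)}s_{\ell+1}(\m M).$$
Regard $\hat\Psi$ as a real operator with inner product $\re\langle\cdot,\cdot\rangle$, which repeats each singular value twice. Take $\ell=2h$ and $q=O(\log n)$ such that the prefactor is at most $3/2$. With probability at least $1/2$, we obtain an orthonormal system of at most $4h$ matrices $\m Z_l$ whose projection satisfies
$$\|(\m I-\Pi)\hat\Psi\|_\op\le3\kappa N.$$
This takes $O(n^3\log n)$ time.

\medskip\noindent\emph{The list.} Let $\beta=\kappa/(2C_0K\sqrt h)$ and
$$L=\big\{(i,y)\in V\times Y_0:\max_l|Z_l(i,y)|\ge\beta/\sqrt N\big\},$$
so that $|L|\le4hN/\beta^2=O(n)$. Take any $S\subseteq V$ with $|S|\ge\zeta N$. Let $\m F$ and $\m F'$ be the $0/1$ matrices of the correct pairs over $S$ and over $V'$. For $a\le t$ we have $\re\chi(a(d_X-d_Y)/w)\ge\frac12$, so $\re\langle\m F,\Psi\m F'\rangle\ge5\kappa N^2$. By Lemma~\ref{lem:outliers}(ii) and the bound on $(\m I-\Pi)\hat\Psi$,
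$$\re\langle\Pi\m F,\hat\Psi\m F'\rangle\ge\kappa N^2,\qquad\text{and so}\qquad\|\Pi\m F\|_2\ge\frac{\kappa\sqrt N}{C_0K}.$$
Hence $|\langle\m Z_l,\m F\rangle|\ge\beta\sqrt N$ for some $l$, and $(i,i)\in L$ for some $i\in S$. As $S$ was arbitrary, $L$ misses fewer than $\zeta N$ of the correct pairs over $V$.

\medskip\noindent\emph{The extraction.} Say that $(x,y)$ and $(x',y')$ \emph{conflict} if $|d_X(x,x')-d_Y(y,y')|>r$. Correct pairs never conflict with each other. A wrong pair $(x,y)$ conflicts with $(z,z)$ for every $z\in S(x,y)$, and thus with more than $2\zeta N$ correct pairs of $L$.

Choose a constant $u$ with $(4h/\beta^2)(1-2\zeta)^u\le\zeta/2$. Sample $u$ elements of $L$ independently and uniformly, and delete from $L$ every pair that conflicts with a sample. With probability bounded below by a positive constant, all samples are correct. Given this, no correct pair is deleted, and the expected number of surviving wrong pairs is at most $\zeta N/2$. With conditional probability at least $1/2$, at most $\zeta N$ wrong pairs survive.

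In that event, a pair in $X\times Y_0$ is correct if and only if it conflicts with at most $\zeta N$ survivors. Testing all pairs gives $f^*$ in $O(n^3)$ time. One trial thus succeeds with probability bounded below by an absolute constant. Running a constant number of trials and keeping the mapping pair of least distortion completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Let $r=(1-\eta)w/2$ and
$$\varepsilon=\min\big\{\eta/2,\ \mu([1,1+\eta/4]),\ \mu([2-\eta/4,2])\big\}>0.$$
Any real $b$ is at least $w/2$ away from one endpoint of the range of $d_X(x,x')$. With probability at least $\varepsilon$, the distance falls within $\eta w/4$ of that endpoint. It then differs from $b$ by at least $(1-\eta/2)w/2\ge(1+\varepsilon)r$. So $X$ is $(r,\varepsilon)$-spread, and Theorem~\ref{thm:algorithm} applies.

(ii) We decide whether a graph $\mathcal G$ on the vertices $1,\dots,s$ is Hamiltonian. Let $w=1$ and $\alpha=\eta/4$. Each of $X$ and $Y$ has $n=s^7$ points, divided into blocks $X_1,\dots,X_s$ and $Y_1,\dots,Y_s$ of size $s^6$. For distinct points, set
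$$d_0=\begin{cases}2\alpha&\text{between cyclically consecutive blocks,}\\ \alpha&\text{otherwise,}\end{cases}$$
$$d_Y=\begin{cases}\frac32+\alpha&\text{between blocks adjacent in }\mathcal G,\\ \frac32&\text{otherwise.}\end{cases}$$
Both are metrics. (If $\eta$ is irrational, use a rational $\alpha\in(\eta/6,\eta/4)$ instead.) Sample the perturbation $X$ of $d_0$.

Under any bijection, each difference $d_X-d_Y$ equals $\xi-\frac32$ plus one of $0$, $\alpha$, $2\alpha$. The value $2\alpha$ occurs exactly when points of consecutive blocks go to blocks that are equal or non-adjacent in $\mathcal G$. In particular,
$$2\dGH(X,Y)\le\tfrac12+2\alpha\le\tfrac12(1+\eta),$$
so $Y$ is always in the required range. If $\mathcal G$ is Hamiltonian, mapping the blocks along a Hamiltonian cycle gives $2\dGH(X,Y)\le\frac12+\alpha$.

Suppose that $\mathcal G$ is not Hamiltonian, and let $\pi_0=\mu((2-\alpha/4,2])>0$. Except with probability $4^{s^7}(1-\pi_0)^{s^8}=o(1)$, any two disjoint subsets of $X$ of size at least $s^4$ are joined by a pair with $\xi>2-\alpha/4$.

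An optimal mapping pair has distortion below 1, while all non-zero distances exceed 1. Its relation is therefore a bijection $f$. The matrix with entries $|f(X_i)\cap Y_j|/s^6$ is doubly stochastic, so it is a convex combination of at most $s^2$ permutation matrices. Hence there is a permutation $\pi$ such that, for every $i$, at least $s^4$ points of $X_i$ are sent to $Y_{\pi(i)}$.

Since $\mathcal G$ is not Hamiltonian, some consecutive $i,i'$ have $\pi(i),\pi(i')$ non-adjacent. The two corresponding subsets are joined by a pair with $\xi>2-\alpha/4$, and so $2\dGH(X,Y)>\frac12+\frac74\alpha$.

The values of $\dGH(X,Y)$ in the two cases differ by more than $3\alpha/8\ge\eta/16$. An estimate with error below $\eta/32$ thus decides Hamiltonicity with probability at least $3/4-o(1)$.
\end{proof}
\end{appendices}

\end{document}
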